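\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^N_{++}}

\title{Hahn's Problem and a Central Bank:\\ Global Asymptotic Stability with Many Capital Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patsuk and Berry showed that an optimizing Central Bank can make the one-good Ramsey--Cass--Koopmans steady state locally stable. We solve the global problem for any number of capital goods, with one instrument per asset, under a convexity condition that extends theirs. We determine the states from which some policy can reach the steady state, and prove that a Central Bank with a concave objective can rescue any compact set of them. If every state can be rescued, a single concave objective makes the steady state globally asymptotically stable, and every trajectory is an exact open-loop Nash equilibrium. For Cobb--Douglas economies of Hahn's type this holds whenever relative risk aversion is below one, and it fails at one.
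\end{abstract}

\section{Introduction}

In 1966, Frank Hahn~\cite{Hahn} found that an economy with several capital goods need not approach balanced growth, even if every agent forecasts the next instant correctly. Kurz~\cite{Kurz} found the same behavior in optimal growth. The equations of Cass~\cite{Cass} and Koopmans~\cite{Koopmans} lead to the steady state only if initial prices lie on the saddle path, and nothing in those equations puts them there. This is known as the Hahn problem.

Patsuk and Berry~\cite{PB} recently proposed a remedy: a Central Bank that alters the return on capital and follows the first-order conditions of its own objective. With one capital good and positive effective discounting, they prove that a locally concave objective can stabilize the linearized system exactly when a quantity $D$, built from preferences and technology, is positive. They leave Hahn's multi-asset setting open. Their theorem also concerns only a neighborhood of the steady state, so the economy must start nearly right. This restriction matters. We give an example satisfying their condition in which a four percent error in consumption cannot be corrected by any use of the instrument (Remark~\ref{rem:numbers}).

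Here we prove a global theorem for any number of capital goods. The condition $D>0$ turns out to express convexity of the household's Hamiltonian in log prices, with the value of each asset held fixed. We study economies in which this convexity holds everywhere (Definition~\ref{def:elastic}). The states that some policy can bring to the steady state are then described by an explicit convex set of asset values. An optimizing Central Bank can stabilize any compact set of those states, and when they fill the state space it achieves global asymptotic stability (Theorem~\ref{thm:main}). The resulting paths are optimal for both agents against all deviations (Theorem~\ref{thm:nash}), although neither agent solves for an initial condition. In particular, errors of any size are corrected in Cobb--Douglas economies with one consumption good and many capital goods, at every positive effective discount rate, provided relative risk aversion is below one (Theorem~\ref{thm:hahn}).

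\section{Economic Background and Intuition}

The early responses to Hahn studied the paths that go astray. Shell and Stiglitz (1967)~\cite{SS} showed, in a model with two capital goods, that such paths drive a price to zero in finite time, so that agents with enough foresight would avoid them. Burmeister, Caton, Dobell and Ross (1973)~\cite{BCDR} examined when the saddle-point structure holds. Heller (1975)~\cite{Heller} obtained stability from an auctioneer operating complete futures markets. Cass and Shell (1976)~\cite{CS} and Brock and Scheinkman (1976)~\cite{BS} proved global convergence theorems for Hamiltonian economies, and we use their description of technology. Those theorems concern paths whose initial prices are already correct. Even such paths may cycle, as Benhabib and Nishimura (1979)~\cite{BN} showed. We ask for convergence from all initial prices, and the closest earlier work is the local theory of~\cite{PB}.

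Our starting point is that a subsidy to an asset raises its quantity and lowers its shadow price at the same rate. The Central Bank therefore has no direct effect on the value of the asset. It can only move prices, and so change what households choose to accumulate. Wealth measured in marginal utility is a familiar state variable in optimal taxation, where Lansing~\cite{Lansing} and Straub and Werning~\cite{SW} found that unit elasticity of intertemporal substitution is a dividing line. The same line appears here.

\subsection{On Rules That Come from Objectives}

Steering one variable through another is the method of backstepping~\cite{KKK}. We also borrow high-gain arguments on compact sets from Teel and Praly~\cite{TP}, and the Lyapunov form of the small-gain argument from Jiang, Mareels and Wang~\cite{JMW}. The further difficulty is that our rule must be the Euler equation of a concave problem. Inverse optimality theorems, such as those of Boldrin and Montrucchio~\cite{BM} and Freeman and Kokotovi\'c~\cite{FK}, make a given rule optimal, but presume that the optimizer starts with the correct shadow price. Used here, they would hand the Hahn problem on to the Central Bank. We need every solution of its Euler equation to converge. Section~\ref{sec:stability} achieves this with a penalty that grows only linearly, which confines the Central Bank's shadow values to a cube.

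\section{A Ramsey--Cass--Koopmans System with Many Capital Goods}

Let $\rho$, $n$ and $\delta$ be the rates of time preference, population growth and depreciation. We assume $a:=\rho-n>0$ and $\nu:=n+\delta\ge0$. Products, quotients, exponentials and logarithms of vectors are taken componentwise, and a dot between vectors is the inner product. The open positive orthant is $\Rp$, and smooth means $C^\infty$. The letters $c_0$ and $C$ denote positive constants that may change from line to line.

\subsection{The Household's Rule}

An economy is a convex set $\mathcal T$ of triples $(k,U,o)$: with capital stocks $k\in\R^N_+$ it can deliver the utility flow $U$ and the net investment $o\in\R^N$. The Central Bank adds $m_i$ to the return on asset $i$, so that $\dot k=o+mk$. For $N=1$ this is the proportional channel of~\cite{PB}. The household's objective is $\int_0^\infty e^{-at}U\,dt$, and its Hamiltonian without intervention is
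\[
H(k,p):=\sup\{U+p\cdot o:(k,U,o)\in\mathcal T\},
\]
which is concave in $k$. Its first-order conditions are
\begin{equation}\label{eq:house}
\dot k=H_p+mk,\qquad \dot p=ap-H_k-mp .
\end{equation}

\paragraph{Standing assumption.} On $\Rp\times\Rp$ the supremum is attained and $H$ is $C^1$. There is a steady state $(k^*,p^*)$ in this set, at which $H_p=0$ and $H_k=ap^*$, and $H$ is smooth near it. As in~\cite{PB}, both agents follow their first-order conditions from inherited initial values.

\medskip
We ask only for $C^1$ regularity so that sectors may shut down far from the steady state. If solutions are not unique, our statements apply to all of them.

\subsection{The Central Bank's Rule}

Write $x:=\log k$ and $y:=\log p$, and let $v:=\dot x=H_p/k+m$ be the vector of growth rates. A \emph{state} is a triple $(k,p,m)\in\Rp\times\Rp\times\R^N$, or equivalently $(x,y,v)\in\R^{3N}$. The Central Bank has the objective $\int_0^\infty e^{-at}W(k,p,m)\,dt$ and takes the path of $p$ as given. With one good $p=u'(c)$, so this means taking consumption as given.

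\begin{Def}\label{def:concave}
A \emph{concave objective} is a function $W(k,p,m)=-L(x,y,v)$, where $L\ge0$ is smooth, its Hessian in $(x,v)$ is positive definite everywhere, and $L$ vanishes at $(x^*,y^*,0)$ with positive definite full Hessian there.
\end{Def}

At the rest point such a $W$ has zero gradient and negative definite Hessian, so it is admissible in the sense of~\cite{PB}. We impose global concavity in $(x,v)$ because the Central Bank's constraint $\dot x=v$ is linear in these variables. Its first-order condition is the Euler equation
\begin{equation}\label{eq:bank}
\frac{d}{dt}L_v=aL_v+L_x .
\end{equation}
This is the rule of~\cite[Corollary 4.5]{PB}, whose costate is $\lambda_F=L_v/k$. Since $L_{vv}$ is invertible, \eqref{eq:house} and \eqref{eq:bank} define a continuous vector field in $(x,y,v)$, smooth near the rest point.

\begin{Def}
A concave objective \emph{stabilizes} a set of states if $(k^*,p^*,0)$ is locally exponentially stable for \eqref{eq:house}--\eqref{eq:bank}, and every solution starting in the set exists for all $t\ge0$ and converges to $(k^*,p^*,0)$. It is \emph{globally stabilizing} if it stabilizes the set of all states.
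\end{Def}

\subsection{Asset Values}

Let $z:=pk$ be the vector of asset values, and put
\[
K(y,z):=H(ze^{-y},e^y),\qquad F(y,z):=az+K_y(y,z).
\]
Since $K_y=pH_p-kH_k$, the household system \eqref{eq:house} becomes
\begin{equation}\label{eq:zy}
\dot z=F(y,z),\qquad \dot y=F(y,z)/z-v,
\end{equation}
and $F(y^*,z^*)=0$. The instrument is absent from the first equation.

\section{Controllability of the Household System}

\begin{Def}\label{def:elastic}
The economy is \emph{elastic} if
\begin{enumerate}
\item[(E1)] $K(\cdot,z)$ is convex for every $z$, and $K_{yy}(y^*,z^*)$ is positive definite;
\item[(E2)] the slope at infinity $K^\infty(Y):=\lim_{t\to\infty}K(y+tY,z)/t\in(-\infty,\infty]$ does not depend on $z$.
\end{enumerate}
\end{Def}

By convexity the limit exists and does not depend on $y$~\cite[Theorem 8.5]{Rock}, and $Y\cdot K_y(y+tY,z)$ increases to it as $t\to\infty$. With one good, $K_{yy}(y^*,z^*)=p^*D$. Section~\ref{sec:risk} verifies this identity and gives examples.

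Call $(k,p)$ \emph{recoverable} if, for some locally integrable policy $m(\cdot)$, a solution of \eqref{eq:house} starting there converges to $(k^*,p^*)$. We shall show that in an elastic economy this happens exactly when $z$ belongs to
\[
\mathcal R:=\{z\in\Rp:\ K^\infty(Y)+a\,z\cdot Y>0\ \text{ for all }Y\ne0\}.
\]

\subsection{States That No Policy Can Rescue}

\begin{lem}\label{lem:push}
In an elastic economy $\mathcal R$ is open, convex and contains $z^*$. For each compact $\mathcal C\subset\mathcal R$ there are $c_0,t_0,G>0$ such that, for all $z\in\mathcal C$,
\begin{align}
Y\cdot F(y^*+Y,z)&\ge c_0|Y| &&\text{if }|Y|\ge t_0,\label{eq:coercive}\\
Y\cdot F(y^*+Y,z)&\ge|z-z^*|^2 &&\text{if }|Y|\ge G|z-z^*|.\label{eq:push}
\end{align}
\end{lem}

\begin{proof}
The set $\mathcal R$ is an intersection of convex sets. For a unit vector $Y$, the function $t\mapsto Y\cdot F(y^*+tY,z)$ is nondecreasing with limit $K^\infty(Y)+az\cdot Y$. At $z^*$ it starts from zero with positive derivative, so $z^*\in\mathcal R$. For $z\in\mathcal C$ it is positive at some $t$, and it remains positive at that $t$ for nearby $(Y,z)$. A finite cover and monotonicity give \eqref{eq:coercive} on a neighborhood of $\mathcal C$. This also shows that $\mathcal R$ is open.

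Put $d:=|z-z^*|$. For small $|Y|$ and $d$, (E1) gives $Y\cdot F(y^*+Y,z)\ge c_0|Y|^2-C|Y|d$. Choose $G$ with $c_0G^2-CG\ge1$. For small $d$, \eqref{eq:push} then holds when $|Y|=Gd$, and hence for larger $|Y|$ by monotonicity. On the rest of $\mathcal C$, $d$ is bounded and bounded away from zero, so \eqref{eq:push} follows from \eqref{eq:coercive} after enlarging $G$.
\end{proof}

\begin{prop}\label{prop:trap}
In an elastic economy, $(k,p)$ is not recoverable if $pk\notin\mathcal R$.
\end{prop}

\begin{proof}
Let $z_0=pk$, and choose $Y\neq0$ with $K^\infty(Y)+az_0\cdot Y\le0$. Under any policy,
\[
\frac{d}{dt}\,Y\cdot(z-z_0)\le aY\cdot z+K^\infty(Y)\le a\,Y\cdot(z-z_0),
\]
so $Y\cdot(z(t)-z_0)\le0$ for all $t\ge0$. But $z^*\in\mathcal R$ gives $Y\cdot(z^*-z_0)>0$.
\end{proof}

\subsection{Guides}

We next look for a relation $z=\zeta(y)$ between values and prices which, if maintained, would carry the economy to the steady state. A nonnegative function is called \emph{proper} if its sublevel sets are compact.

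\begin{Def}\label{def:guide}
Let $\mathcal Z\subset\Rp$ be an open set containing $z^*$. A \emph{guide on $\mathcal Z$} is a pair of smooth functions $S:\R^N\to\R$ and $E:\mathcal Z\to[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $S''$ is positive definite, $\zeta:=-\nabla S$ is a diffeomorphism onto $\Rp$, and $\zeta(y^*)=z^*$;
\item[(ii)] $E$ is proper, vanishes exactly at $z^*$, and has positive definite Hessian there;
\item[(iii)] $P(z):=-\nabla E(z)\cdot F(\zeta^{-1}(z),z)$ is positive for $z\ne z^*$, and $P\ge c_0|z-z^*|^2$ near $z^*$.
\end{enumerate}
\end{Def}

\begin{prop}\label{prop:guide}
In an elastic economy, each compact $\mathcal C\subset\mathcal R$ lies in an open set on which there is a guide. If $\mathcal R=\Rp$, there is a guide on $\Rp$.
\end{prop}

\begin{proof}
Let
\[
\Psi_0(z):=\sum_i\Bigl[\tfrac12(z_i/z_i^*)^2-\log(z_i/z_i^*)-\tfrac12\Bigr].
\]
This function is proper, grows quadratically, has its minimum $0$ at $z^*$, and satisfies $\Psi_0''\ge c_0I$. Suppose $\Psi\ge\Psi_0$ is smooth with positive definite Hessian and $\Psi(z^*)=0$. Then $\nabla\Psi$ is a diffeomorphism from $\Rp$ onto $\R^N$, and
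\[
S(y):=\max_z\,[(y^*-y)\cdot z-\Psi(z)]
\]
satisfies (i), with $\zeta^{-1}(z)=y^*-\nabla\Psi(z)$. Taking $Y=-\nabla\Psi(z)$ in \eqref{eq:push}, we obtain
\[
-\nabla\Psi(z)\cdot F(\zeta^{-1}(z),z)\ge|z-z^*|^2\qquad\text{wherever }|\nabla\Psi(z)|\ge G|z-z^*|.
\]

If $\mathcal R=\Rp$, let $G(t)$ be a nondecreasing choice of the constant $G$ for the sets $\{\Psi_0\le t\}$. Take $E=\Psi=\varrho(\Psi_0)$, where $\varrho$ is smooth and convex, $\varrho(0)=0$, and $\varrho'(t)\ge\max\{1,G(t)/c_0\}$.

For compact $\mathcal C\subset\mathcal R$, choose a smooth convex $\Psi_1\ge0$ whose zero set contains $\mathcal C\cup\{z^*\}$ and is a compact subset of $\mathcal R$. One is obtained by mollifying the distance to a small neighborhood of the convex hull of $\mathcal C\cup\{z^*\}$. Fix $l>\max_{\mathcal C}\Psi_0$. For large $M'$ the compact set $\{\Psi_0+M'\Psi_1\le l\}$ lies in $\mathcal R$; let $G$ be its constant. Take $\Psi=M(\Psi_0+M'\Psi_1)$ with $M\ge\max\{1,G/c_0\}$. Then $\mathcal Z=\{\Psi<Ml\}$ and $E=\Psi/(Ml-\Psi)$ give a guide.
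\end{proof}

\section{Stability}\label{sec:stability}

We now show that every guide can be realized by a concave objective. This does not use elasticity. Fix a guide on $\mathcal Z$ and a smooth map $v_0:\R^N\to\R^N$ with $v_0(y^*)=0$. The choice $v_0=0$ suffices until Section~\ref{sec:saddle}.

\subsection{The Objective}

The objective has three smooth ingredients, to be chosen below:
\begin{itemize}
\item a function $b:\R^N\to[a+1,\infty)$;
\item a function $\chi:\R\to\R$ with $\chi'>0$ and $\chi''>0$;
\item an even function $\ell$ with $\ell(0)=0$ and $\ell''>0$, such that $\ell'$ maps $\R$ onto $(-1,1)$.
\end{itemize}
Define the gap $\xi$ from the guide, the intended correction $\varphi$, and the deviation $s$ from that correction by
\[
\xi:=\log\frac{z}{\zeta(y)}=x+y-\log\zeta(y),\qquad
\varphi_i:=b(y)\xi_i+\chi(\xi_i)-\chi(-\xi_i),\qquad
s:=v-v_0(y)-\varphi .
\]
With $\Phi(t):=\chi(t)+\chi(-t)-2\chi(0)$, set
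\begin{equation}\label{eq:L}
L(x,y,v):=\sum_{i=1}^N\bigl[\Phi(\xi_i)+\ell(s_i)\bigr]+|y-y^*|^2 .
\end{equation}
The shadow values $q_i:=L_{v_i}=\ell'(s_i)$ lie in $(-1,1)$. We write $r_i:=|q_i|/(1-|q_i|)$ and $r:=\max_ir_i$. Time derivatives of absolute values and maxima are right derivatives.

\begin{lem}\label{lem:L}
For every choice of $b,\chi,\ell$, the function $-L$ is a concave objective, and along solutions
\begin{equation}\label{eq:r}
\dot r_i\le(1+r_i)\bigl(|\Phi'(\xi_i)|-r_i\bigr).
\end{equation}
\end{lem}

\begin{proof}
Put $w_i:=\partial\varphi_i/\partial x_i=b+\chi'(\xi_i)+\chi'(-\xi_i)$. The Hessian of $L$ in $(x,v)$, evaluated on $(\hat x,\hat v)$, is
\[
\sum_i\Bigl\{\bigl[(1-q_i)\chi''(\xi_i)+(1+q_i)\chi''(-\xi_i)\bigr]\hat x_i^2+\ell''(s_i)(\hat v_i-w_i\hat x_i)^2\Bigr\}.
\]
It is positive definite because $|q_i|<1$. The remaining requirements of Definition~\ref{def:concave} are read off from \eqref{eq:L} in the coordinates $(\xi,s,y)$.

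Equation \eqref{eq:bank} reads $\dot q_i=\Phi'(\xi_i)-(w_i-a)q_i$, and $w_i-a\ge1+|\Phi'(\xi_i)|$. Hence
\[
\frac d{dt}|q_i|\le|\Phi'(\xi_i)|(1-|q_i|)-|q_i| .
\]
Multiplying by $(1-|q_i|)^{-2}=(1+r_i)^2$ gives \eqref{eq:r}.
\end{proof}

\begin{rem}
With a quadratic $\ell$, concavity would force $\varphi$ to be affine in $x$. The bound $|\ell'|<1$ allows corrections that grow arbitrarily fast. Moreover \eqref{eq:r} does not involve $\ell$, which can therefore be chosen last.
\end{rem}

\subsection{Realizing a Guide}

\begin{lem}\label{lem:V}
There are $\varepsilon>0$ and a smooth proper function $V\ge0$ on $\R^N\times\mathcal Z$, vanishing exactly at $(y^*,z^*)$ and with positive definite Hessian there, with the following property. Let $\Omega$ be a sublevel set of $V$ or, if $\mathcal Z=\Rp$, the whole domain. Then $b$ and $\chi$ can be chosen so that solutions of \eqref{eq:zy} satisfy
\begin{equation}\label{eq:V}
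\dot V\le-\varepsilon V+|s|^2\qquad\text{while }(y,z)\in\Omega .
\end{equation}
\end{lem}

\begin{proof}
We may assume $P\ge2\varepsilon E$. Indeed, (ii) and (iii) give $\varepsilon>0$ and a smooth $\pi$ with $P\ge2\varepsilon\pi(E)$, where $0<\pi(t)\le t$ for $t>0$ and $\pi(t)=t$ near $0$. Replace $E$ by $\varrho(E)$, where $\varrho'\pi=\varrho$ and $\varrho(t)=t$ near $0$. Since $\varrho(t)\ge t$, the new function is still proper.

With $\hat y:=\zeta^{-1}(z)$, define
\[
V(y,z):=E(z)+\bigl[S(y)-S(\hat y)-\nabla S(\hat y)\cdot(y-\hat y)\bigr].
\]
The bracket is nonnegative and vanishes, together with its gradient, exactly where $\xi=0$. It tends to infinity with $|y|$, uniformly for $z$ in compact sets, and its Hessian in $y$ is $S''$. Thus $V$ is proper with a nondegenerate minimum, and $V_y=z-\zeta(y)$. By \eqref{eq:zy},
\[
\dot V=A-(z-\zeta)\cdot(\varphi+s),\qquad A:=V_z\cdot F+V_y\cdot(F/z-v_0).
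\]

Let $A_1:=A+\varepsilon V+|z-\zeta|^2$. Where $\xi=0$ we have $A=-P$, so $A_1\le-\varepsilon E$ there. We claim that $A_1\le B|\xi|^2$ for a locally bounded function $B\ge0$. Near a point with $\xi\neq0$ this follows from continuity. Near a point with $\xi=0$ and $z\ne z^*$, $A_1$ is negative. At $(y^*,z^*)$, $A_1$ is smooth and vanishes with its gradient, so in the local coordinates $(z,\xi)$,
\[
A_1\le-c_0|z-z^*|^2+C|\xi|\bigl(|z-z^*|+|\xi|\bigr)\le C'|\xi|^2 .
\]
This proves the claim.

It now suffices to arrange $(z-\zeta)\cdot\varphi\ge B|\xi|^2$ on $\Omega$, for then
\[
\dot V\le-\varepsilon V-|z-\zeta|^2-(z-\zeta)\cdot s\le-\varepsilon V+|s|^2 .
\]
Each term $(z_i-\zeta_i)\varphi_i$ is nonnegative, and $|z_i-\zeta_i|\ge\min(z_i,\zeta_i)|\xi_i|$. Keeping only an index with $|\xi_i|=t:=|\xi|_\infty>0$, we see that it is enough to have
\[
b(y)+\frac{\chi(t)-\chi(-t)}t\ \ge\ \tilde B:=\frac{NB}{\min_i\min(z_i,\zeta_i)} .
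\]
If $\Omega$ is compact, take $\chi=\exp$ and a large constant $b$. If $\Omega=\R^N\times\Rp$, then $\tilde B$ is a locally bounded function of $(y,\xi)\in\R^{2N}$. Let $\gamma(t)$ be its supremum over $|y|,|\xi|_\infty\le t$, so that $\tilde B\le\gamma(|y|)+\gamma(|\xi|_\infty)$. Choose $b(y)\ge a+1+\gamma(1)+\gamma(|y|)$, and choose $\chi$ with $\chi(t)-\chi(0)\ge t\gamma(t)$ for $t\ge1$.
\end{proof}

\begin{thm}[Realization]\label{thm:realize}
Suppose there is a guide on $\mathcal Z$.
\begin{enumerate}
\item[(a)] If $\mathcal Z=\Rp$, some objective of the form \eqref{eq:L} is globally stabilizing.
\item[(b)] Every compact set of states with $z\in\mathcal Z$ is stabilized by some objective of the form \eqref{eq:L}.
\end{enumerate}
\end{thm}

\begin{proof}
In (a) let $\Omega$ be the whole domain. In (b) let $V_0>0$ bound $V$ on the given set, and let $\Omega=\{V\le2V_0\}$. Fix $b$ and $\chi$ by Lemma~\ref{lem:V}.

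\emph{Choice of $\ell$.} Since $\Phi'(0)=0$ and $V$ is proper with a nondegenerate minimum, there is an increasing diffeomorphism $\beta$ of $[0,\infty)$, linear near $0$, with $4\Phi'(\xi_i)^2\le\beta(V)$ for all $i$. By \eqref{eq:r},
\begin{equation}\label{eq:rdown}
r_i^2\ge\beta(V)\quad\Longrightarrow\quad\dot r_i\le-\tfrac12r_i(1+r_i).
\end{equation}
Choose an odd increasing diffeomorphism $\psi:(-1,1)\to\R$ with
\[
N\psi(t)^2\le\frac\varepsilon2\,\beta^{-1}\Bigl(\frac{t^2}{(1-|t|)^2}\Bigr).
\]
This is possible because the right side is continuous, positive for $t\neq0$, of order $t^2$ near $0$, and tends to infinity as $|t|\to1$. Define $\ell$ by $\ell'=\psi^{-1}$. Then $s_i=\psi(q_i)$, so $|s|^2\le\frac\varepsilon2\beta^{-1}(r^2)$. On $\Omega$, \eqref{eq:V} gives
\begin{equation}\label{eq:Vdown}
r^2\le\beta(V)\quad\Longrightarrow\quad\dot V\le-\tfrac\varepsilon2V .
\end{equation}

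\emph{Convergence.} Let $\mathcal L:=\max\{\beta(V),r^2\}$. This is a proper function of $(y,z,q)\in\R^N\times\mathcal Z\times(-1,1)^N$, and these are coordinates on the states with $z\in\mathcal Z$. By \eqref{eq:rdown} and \eqref{eq:Vdown}, while $(y,z)\in\Omega$,
\[
\dot{\mathcal L}\le-\min\Bigl\{\mathcal L,\ \tfrac\varepsilon2\,\beta'\bigl(\beta^{-1}(\mathcal L)\bigr)\,\beta^{-1}(\mathcal L)\Bigr\}.
\]
A solution that does not leave $\Omega$ therefore stays in a compact set, exists for all time, and has $\mathcal L\to0$. Near the rest point $\mathcal L$ is comparable to the squared distance from it and $\dot{\mathcal L}\le-c_0\mathcal L$, so stability is exponential. This proves (a).

\emph{Confinement in (b).} It remains to keep solutions from the given set inside $\Omega$. The initial value $s(0)$ does not depend on $\ell$, so $|s(0)|^2+\varepsilon V_0\le C_1$ on that set, with $C_1$ independent of $\ell$. Fix $R$ with $R^2\ge\beta(2V_0)$ and $R\ge4C_1/V_0$. After multiplying $\psi$ by a small constant, we also have $Ns_i^2\le\varepsilon V_0$ whenever $r_i\le R$.

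While the solution is in $\Omega$, \eqref{eq:rdown} gives $\dot r_i\le-r_i^2/2$ whenever $r_i\ge R$. Since $|s_i|$ is an increasing function of $r_i$, it follows that $|s|^2\le C_1$ throughout. It also follows that $r\le R$ for $t\ge2/R$, whatever the value of $r(0)$. By \eqref{eq:V}, $V\le V_0+2C_1/R\le\frac32V_0$ up to time $2/R$, and $\dot V\le-\varepsilon(V-V_0)$ afterwards. Hence $V$ never exceeds $\frac32V_0$.
\end{proof}

\subsection{Existence of a Globally Stabilizing Objective}

\begin{thm}[Main theorem]\label{thm:main}
Consider an elastic economy with any number of capital goods.
\begin{enumerate}
\item[(a)] A pair $(k,p)$ is recoverable if and only if $pk\in\mathcal R$.
\item[(b)] Every compact set of states $(k,p,m)$ with $(k,p)$ recoverable is stabilized by a concave objective.
\item[(c)] A globally stabilizing concave objective exists if and only if every $(k,p)$ is recoverable, that is, if and only if $\mathcal R=\Rp$.
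\end{enumerate}
The objectives in (b) and (c) can be taken of the form \eqref{eq:L}.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:trap}, recoverability requires $pk\in\mathcal R$. By Proposition~\ref{prop:guide} and Theorem~\ref{thm:realize}(b), every compact set of states with $pk\in\mathcal R$ is stabilized. This gives (a) and (b). In (c), necessity follows from (a), and sufficiency from Proposition~\ref{prop:guide} and Theorem~\ref{thm:realize}(a).
\end{proof}

\section{Transversality}

\subsection{Both Agents}

So far the agents have only followed rules. The sufficiency argument of Mangasarian~\cite{Mang} shows that neither could do better.

\begin{thm}\label{thm:nash}
For an objective of the form \eqref{eq:L}, every solution of \eqref{eq:house}--\eqref{eq:bank} that converges to the rest point is an open-loop Nash equilibrium, in the following sense.
\begin{enumerate}
\item[(a)] Given $m(\cdot)$, every feasible plan $(\tilde k,\tilde U,\tilde o)$ starting from $k(0)$ satisfies
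\[
\limsup_{T\to\infty}\int_0^Te^{-at}(\tilde U-U)\,dt\le0 .
\]
\item[(b)] Given $p(\cdot)$, no policy that starts from $k(0)$ and keeps the stocks positive gives the Central Bank a higher payoff.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), let $\Delta:=\tilde k-k$. Concavity gives $\tilde U+p\cdot\tilde o\le H(\tilde k,p)\le U+p\cdot o+H_k\cdot\Delta$. Using $\tilde o-o=\dot\Delta-m\Delta$ and \eqref{eq:house}, this becomes
\[
e^{-at}(\tilde U-U)\le-\frac d{dt}\bigl(e^{-at}p\cdot\Delta\bigr).
\]
Since $\tilde k\ge0$, the integral up to $T$ is at most $e^{-aT}p(T)\cdot k(T)$, which tends to zero.

For (b), let $\tilde x$ be a competing path with loss $\tilde L$, and let $\Delta:=\tilde x-x$. We may assume $\int_0^\infty e^{-at}\tilde L\,dt<\infty$. Convexity and \eqref{eq:bank} give
\[
\int_0^Te^{-at}(\tilde L-L)\,dt\ge\int_0^Te^{-at}\bigl(L_x\cdot\Delta+L_v\cdot\dot\Delta\bigr)dt=e^{-aT}q(T)\cdot\Delta(T).
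\]
The path $y$ is bounded and $\Phi$ grows at least linearly, so $\tilde L\ge c_0|\Delta|-C$. Thus $e^{-at}|\Delta|$ is integrable. Since $q$ is bounded, the right side tends to zero along a sequence $T\to\infty$.
\end{proof}

\begin{rem}
Under a globally stabilizing objective of this form, every initial state begins an equilibrium. The transversality conditions then exclude no solution of the first-order conditions.
\end{rem}

\subsection{The Saddle Path}\label{sec:saddle}

One would like the Central Bank to do nothing when households make no mistake. Say that the economy has a \emph{complete saddle path} if \eqref{eq:house} with $m=0$ has a smooth invariant graph $k=h(p)$, defined for all $p\in\Rp$, within which the steady state is globally attracting and locally exponentially stable.

\begin{thm}\label{thm:idle}
Suppose the economy is elastic with $\mathcal R=\Rp$, that $H$ is smooth and $K_{yy}$ is positive definite everywhere, and that there is a complete saddle path. Then the globally stabilizing objective can be chosen so that every trajectory on the saddle path, together with $m\equiv0$, solves \eqref{eq:house}--\eqref{eq:bank}.
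\end{thm}

\begin{proof}
We show that the saddle path, written as $z=\zeta(y)$, is a guide. With $m=0$ the system is $\dot y=a\mathbf 1-K_z$, $\dot z=az+K_y$. Two solutions $(y_1,z_1)$ and $(y_2,z_2)$ of its variational equation satisfy
\[
\frac d{dt}\bigl(e^{-at}y_1\cdot z_2\bigr)=e^{-at}\bigl(y_1\cdot K_{yy}y_2-z_1\cdot K_{zz}z_2\bigr).
\]
If both are tangent to the graph they tend to zero, so
\[
y_1(0)\cdot\zeta'\,y_2(0)=-\int_0^\infty e^{-at}\bigl(y_1\cdot K_{yy}y_2-z_1\cdot K_{zz}z_2\bigr)dt .
\]
As $K$ is concave in $z$, the matrix $\zeta'$ is symmetric and negative definite. Hence $\zeta=-\nabla S$ with $S''$ positive definite, and $\zeta$ is an injective local diffeomorphism.

Invariance of the graph means $a\zeta+K_y=\zeta'(a\mathbf 1-K_z)$. This says that $K(y,\zeta)-a\mathbf 1\cdot\zeta-aS$ has zero gradient. Convexity gives $S(y)+\zeta\cdot(y-y^*)\le S(y^*)$, and therefore
\[
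K(y,\zeta(y))+a\zeta(y)\cdot(y-y^*)\le a\mathbf 1\cdot\zeta(y)+C .
\]
By \eqref{eq:coercive}, $K(y,z)+az\cdot(y-y^*)\to\infty$ as $|y|\to\infty$, uniformly for $z$ in compact sets. So $y$ stays bounded when $\zeta(y)$ stays in a compact set. The image of $\zeta$ is thus both open and closed in $\Rp$, which proves (i).

For (ii) and (iii) we use the usual converse Lyapunov function. Let $X(y)$ be the vector field on the saddle path, let $\phi_t$ be the flow of $X/\sqrt{1+|X|^2}$, and set
\[
E(\zeta(y)):=\int_0^\infty|\phi_t(y)-y^*|^2dt .
\]
Exponential convergence makes $E$ smooth with a nondegenerate minimum. It is proper because the flow has speed at most one, and $P\ge|y-y^*|^2$.

Apply Theorem~\ref{thm:realize}(a) with $v_0(y):=H_p(h(p),p)/h(p)$. On the saddle path with $m=0$ we have $\xi=s=0$. Hence $L_x=L_v=0$, and \eqref{eq:bank} holds.
\end{proof}

\section{Risk Aversion and the Reach of Policy}\label{sec:risk}

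By relative risk aversion $\theta>0$ we mean $u(c)=c^{1-\theta}/(1-\theta)$, or $u=\log$ when $\theta=1$.

\subsection{Hahn's Technology}

Consider one consumption good, indexed by $0$, and $N$ capital goods, produced with constant returns:
\[
Q_j=A_j\,l_j^{\lambda_j}\prod_{i=1}^Nk_{ji}^{\alpha_{ji}},\qquad
\lambda_j+\sum_i\alpha_{ji}=1,\qquad\sum_jl_j\le1,\qquad\sum_jk_{ji}\le k_i .
\]
All $A_j$, $\lambda_j$, $\alpha_{ji}$ and $\nu$ are positive, and the square matrix of factor shares, with rows $(\lambda_j,\alpha_j)$ for $0\le j\le N$, is nonsingular. Feasibility means $U\le u(Q_0)$ and $o_j\le Q_j-\nu k_j$. This is a technology of the type studied by Hahn, with Ramsey households in place of his saving rule. Let $\alpha$ be the $N\times N$ matrix with rows $\alpha_1,\dots,\alpha_N$. Its row sums are less than one.

\begin{thm}\label{thm:hahn}
For $0<\theta\le1$ this economy satisfies the standing assumption and is elastic.
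\begin{enumerate}
\item[(a)] If $\theta<1$, there is a globally stabilizing concave objective under which every trajectory is an open-loop Nash equilibrium.
\item[(b)] If $\theta=1$, then $\mathcal R=\{z\in\Rp:(I-\alpha^{\mathsf T})^{-1}(\alpha_0-az)\in\Rp\}$. This set is bounded, so no policy rescues every state.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Regularity.} The allocation problem defining $H$ is concave, with positive multipliers $w$ for labor and $\pi_i$ for capital. In any optimum each sector minimizes cost at these prices. If its cost is $X_j\ge0$, it uses $l_j=\lambda_jX_j/w$ and $k_{ji}=\alpha_{ji}X_j/\pi_i$. Full employment reads
\begin{equation}\label{eq:employ}
\sum_j\lambda_jX_j=w,\qquad\sum_j\alpha_{ji}X_j=\pi_ik_i,
\end{equation}
which determines $X$ by nonsingularity. So the optimum is unique. Regard $H$ as a maximum over the fractions of each factor given to each sector. These range over a fixed compact set, so $H$ is $C^1$ by the envelope theorem.

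The Hessian of each $Q_j$ degenerates only along proportional rescalings of its inputs. By nonsingularity, no nonzero combination of such rescalings preserves full employment. Hence the optimum is nondegenerate, and $H$ is smooth, wherever all sectors are active.

\emph{Steady state.} We need $\pi=(a+\nu)p$ and $X_j=\nu z_j$ for $j\ge1$. Equating price and unit cost gives $(I-\alpha)\log(p/w)=\text{const}$. This fixes $p/w$, and with it $p_0/w$, where $p_0$ is the unit cost of consumption. The second part of \eqref{eq:employ} gives
\[
z=X_0\bigl((a+\nu)I-\nu\alpha^{\mathsf T}\bigr)^{-1}\alpha_0\in\Rp .
\]
The first part then fixes $X_0/w$, and so $c=X_0/p_0$. Finally $u'(c)=p_0$ fixes $w$. All sectors are active at this steady state.

\emph{Convexity.} Hold the fractions and $z$ fixed. Then $p_jQ_j$ is a nonnegative multiple of $\exp(y_j-\alpha_j\cdot y)$ for $j\ge1$. Likewise $u(Q_0)$ is a nonnegative multiple of $\exp(-(1-\theta)\alpha_0\cdot y)$ if $\theta<1$, and equals $-\alpha_0\cdot y$ plus a constant if $\theta=1$. Thus $K+\nu\mathbf 1\cdot z$ is a maximum of convex functions of $y$. The function given by the steady-state fractions touches it from below at $(y^*,z^*)$, so
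\[
K_{yy}(y^*,z^*)\ge(I-\alpha)^{\mathsf T}\operatorname{diag}(\nu z^*)(I-\alpha),
\]
which is positive definite. This is (E1).

\emph{Slope at infinity.} We bound $K$ below by using equal fractions, and above by giving every sector all the factors. The two bounds involve the same exponentials, with positive coefficients.

Let $\theta<1$ and $Y\ne0$. If the largest component $Y_j$ is positive, then $Y_j-\alpha_j\cdot Y>0$. Otherwise $-\alpha_0\cdot Y>0$. In both cases $K^\infty(Y)=\infty$. So (E2) holds and $\mathcal R=\Rp$, and (a) follows from Theorems~\ref{thm:main} and~\ref{thm:nash}.

If $\theta=1$, then $K^\infty(Y)=-\alpha_0\cdot Y$ when $Y\le\alpha Y$, and $K^\infty(Y)=\infty$ otherwise. So (E2) holds again. The cone $Y\le\alpha Y$ consists of the vectors $-(I-\alpha)^{-1}t$ with $t\in\R^N_+$, which gives the formula for $\mathcal R$. Taking $Y=-\mathbf 1$ shows that $a\mathbf 1\cdot z<\mathbf 1\cdot\alpha_0$ on $\mathcal R$.
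\end{proof}

\subsection{One Capital Good}

We return to the model of~\cite{PB}, in which $\dot k=f(k)-\nu k-c+mk$ and $p=u'(c)$. Assume that $u$ and $f$ are smooth on $(0,\infty)$, that $f(0+)=0$, and that $u'$ and $f'$ are decreasing diffeomorphisms of $(0,\infty)$. Elasticity is not assumed. Here
\[
F=p\bigl(C_0(k)-c\bigr),\qquad C_0(k):=ak+f(k)-kf'(k),
\]
and $C_0$ is an increasing diffeomorphism of $(0,\infty)$. Put $Z(k):=k\,u'(C_0(k))$. With $\sigma:=-u'(c^*)/u''(c^*)$, the quantity of~\cite{PB} is
\[
D=\sigma-ak^*+(k^*)^2f''(k^*)=\sigma-k^*C_0'(k^*).
\]
At fixed $z$ we have $dk/dy=-k$, and at the steady state $dc/dy=-\sigma$. Therefore $K_{yy}(y^*,z^*)=F_y(y^*,z^*)=p^*D$. Also $Z'(k^*)=p^*D/\sigma$.

\begin{thm}\label{thm:one}
Let $D>0$, and let $I$ be the largest open interval containing $k^*$ on which $Z'>0$.
\begin{enumerate}
\item[(a)] No $(k,p)$ with $z\ge\sup Z$ or $z\le\inf Z$ is recoverable.
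\item[(b)] Every compact set of states with $z\in Z(I)$ is stabilized by a concave objective.
\item[(c)] If $Z(I)=(0,\infty)$, there is a globally stabilizing concave objective.
\end{enumerate}
\end{thm}

\begin{proof}
Define $\hat k(y)$ by $u'(C_0(\hat k))=e^y$, and let $\hat Z(y):=Z(\hat k(y))=e^y\hat k(y)$. Then $F(y,z)$ has the sign of $z-\hat Z(y)$, and $F_z>0$. Since $F$ is locally Lipschitz, the sets $\{z\ge\sup Z\}$ and $\{z\le\inf Z\}$ are forward invariant under any policy. Neither contains $z^*$, because $Z'(k^*)>0$. This proves (a).

For (b), note that $\hat Z'<0$ on $\hat I:=\hat k^{-1}(I)$. On a compact interval $[y_1,y_2]\subset\hat I$ with $y^*$ in its interior, set
\[
\zeta(y):=\hat Z\bigl(y^*+\tau(y-y^*)\bigr),\qquad0<\tau<1,
\]
and extend $\zeta$ to a decreasing diffeomorphism from $\R$ onto $(0,\infty)$. If the interval is large and $\tau$ is close to $1$, then $\mathcal Z:=\zeta((y_1,y_2))$ contains any prescribed compact subset of $Z(I)$. On $\mathcal Z$ the function $F(\zeta^{-1}(z),z)$ has the sign of $z^*-z$, and its derivative at $z^*$ is $(1-1/\tau)F_z<0$. Any smooth proper $E\ge0$ on $\mathcal Z$ with $E''>0$ and $E(z^*)=0$ therefore completes a guide, and Theorem~\ref{thm:realize} applies. In (c) we have $\hat I=\R$, and the same formula for $\zeta$, used on all of $\R$, gives a guide on $(0,\infty)$.
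\end{proof}

\begin{cor}\label{cor:three}
Let $f(k)=k^\alpha$ with $0<\alpha<1$, let relative risk aversion be $\theta$, and let
\[
\Theta:=\frac{a+(1-\alpha)(\rho+\delta)/\alpha}{a+(1-\alpha)(\rho+\delta)}\in(1,1/\alpha)
\]
be the local threshold of~\cite[Proposition 8.2]{PB}.
\begin{enumerate}
\item[(a)] If $\theta<1$, there is a globally stabilizing concave objective, and it can be chosen idle on the whole saddle path.
\item[(b)] If $1\le\theta<\Theta$, then $\bar z:=\sup Z$ is finite, and $(k,c)$ is recoverable exactly when $kc^{-\theta}<\bar z$. Every compact set of such states is stabilized by a concave objective.
\item[(c)] If $\theta\ge\Theta$, no concave objective makes the rest point exponentially stable.
\end{enumerate}
In particular, a globally stabilizing concave objective exists if and only if $\theta<1$.
\end{cor}

\begin{proof}
Here $C_0(k)=ak+(1-\alpha)k^\alpha$ and $Z=kC_0^{-\theta}$. The elasticity $kC_0'/C_0$ increases from $\alpha$ to $1$, and equals $1/\Theta$ at $k^*$. If $1\le\theta<\Theta$, then $Z$ increases from $0$, either to the limit $1/a$ when $\theta=1$, or to a maximum after which it decreases. So $Z(I)=(0,\bar z)$, and (b) follows from Theorem~\ref{thm:one}.

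If $\theta<1$, then
\[
K=\tfrac{\theta}{1-\theta}e^{-(1/\theta-1)y}+z^\alpha e^{(1-\alpha)y}-\nu z,
\]
so $K_{yy}>0$ and $K^\infty(\pm1)=\infty$. The classical saddle path is the graph of an increasing diffeomorphism $k\mapsto c$ of $(0,\infty)$, so Theorem~\ref{thm:idle} gives (a).

Part (c) is~\cite[Theorem 5.5]{PB}, which states that for $\rho\ge n$ an admissible objective can give all eigenvalues negative real part only if $D>0$.
\end{proof}

\begin{rem}\label{rem:numbers}
Take $\alpha=1/3$, $\rho=0.04$, $n=0.01$, $\delta=0.05$ and $\theta=2$. Then $\Theta=7/3$, so local stabilization is possible. The maximum of $Z$ is at $2^{3/2}k^*$, and $\bar z/z^*=(7/4)^2\,2^{-3/2}\approx1.0828$. Since $0.96^{-2}\approx1.0851$, no policy brings the state $k=k^*$, $c=0.96\,c^*$ to the steady state.
\end{rem}

\subsection{An Objective in Closed Form}

\begin{prop}
Let $f(k)=k^\alpha$ and $\theta<1$. Put $\omega:=c^*/k^*$, $\Lambda:=2\omega/(1-\theta)$, $\mu(k):=(1-\alpha)k^{\alpha-1}$, and
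\[
\xi:=\log\frac{\omega k}c,\qquad
s:=\frac{\dot k}k-\frac{\mu(c/\omega)-\mu(k^*)}{1-\theta}-a\xi-\Lambda\sinh\xi .
\]
Then $W=-\Lambda(\cosh\xi-1)-\log\cosh s-\theta^2\log^2(c/c^*)$ is a globally stabilizing concave objective.
\end{prop}

\begin{proof}
This is \eqref{eq:L} with $\chi(t)=\frac\Lambda2e^t$, $\ell=\log\cosh$ and $b=a$. The proof of concavity in Lemma~\ref{lem:L} does not use the lower bound on $b$. With $q=\tanh s$, equation \eqref{eq:bank} is $\dot q=\Lambda(\sinh\xi-q\cosh\xi)$. Since $\log z=(1-\theta)x+\theta\xi+\text{const}$ and $\omega=a+\mu(k^*)$, the equation $\dot z=F$ gives
\[
\theta\dot\xi=\bigl[\mu(k)-\mu(c/\omega)\bigr]+\omega\bigl[1-e^{-\xi}-2\sinh\xi\bigr]-(1-\theta)(a\xi+s).
\]
Both brackets have the sign of $-\xi$. Hence the function $\mathcal V:=\frac{\theta\Lambda}{1-\theta}(\cosh\xi-1)+\int_0^q\operatorname{artanh}t\,dt$ satisfies
\[
\dot{\mathcal V}\le-a\Lambda\,\xi\sinh\xi-\Lambda\,sq\le-c_0\mathcal V .
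\]
So $\xi$ is bounded, $|q|\le\max\{|q(0)|,\sup\tanh|\xi|\}<1$, and $\xi$ and $s$ decay exponentially. Finally,
\[
\dot x=\frac{\mu(e^{x-\xi})-\mu(k^*)}{1-\theta}+a\xi+\Lambda\sinh\xi+s .
\]
Since $\mu'<0$, the first term moves $x$ toward $x^*$ whenever $|x-x^*|>|\xi|$, and the other terms are integrable. Thus $x$ stays bounded and converges exponentially to $x^*$.
\end{proof}

\section{Conclusion}

In an elastic economy, the limits of stabilization are those of the instrument itself. Outside a convex set of asset values no policy reaches the steady state. Inside it, a concave objective can correct any compact set of errors, and when the set is the whole orthant one objective corrects them all (Theorem~\ref{thm:main}). The resulting paths are equilibria (Theorem~\ref{thm:nash}). For Cobb--Douglas technology with relative risk aversion below one, this answers the multi-asset question of~\cite{PB}, and does so globally (Theorem~\ref{thm:hahn}).

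As in~\cite{PB}, the objective is designed with knowledge of the economy, and the Central Bank faces no budget constraint. Our construction also uses one unbounded instrument for each asset. We do not know whether fewer instruments can give global stability, or what can be achieved globally in Hahn's technology when $\theta>1$.

\end{document}
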